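\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Spk}{\Sigma_{\mathrm{pk}}}
\newcommand{\Sc}{\Sigma_{\mathrm{cont}}}
\newcommand{\Ss}{\Sigma_{\mathrm{stab}}}
\newcommand{\Tid}{T_{\mathrm{id}}}
\newcommand{\Tst}{T_{\mathrm{stab}}}

\title{Shortest universal experiments for symmetric or norm-bounded systems with a well-conditioned input matrix}
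\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An input is universal for identification if its noise-free input-state data identify every system allowed by the prior knowledge, from every initial state. For $x(t+1)=Ax(t)+Bu(t)$ with $n$ states and $m$ inputs, such an input needs $nm+n+m$ samples when only controllability is known. We determine the exact minimum length when, in addition, $A$ obeys a known norm bound or is symmetric, and $B$ has full column rank. Let $L=n-m+1$ if $B$ is known, and $L=n-m+2$ if $B$ lies in a given open set with bounded condition number. Under a norm bound, the minimum is $n+mL$. Under symmetry, with no bound on $A$, it is $n+mL$ for even $L$ and $n+mL+m-1$ for odd $L$. Explicit inputs attain these lengths. For symmetric $A$ and known $B$, the same length is optimal for stabilization of stabilizable systems. When $B=I$, the two minima are $2n$ and $3n-1$, whereas identification under entrywise nonnegativity of $A$ needs at least $\lfloor (n+1)^2/4\rfloor$ samples.
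\end{abstract}

\noindent\emph{Keywords:} Experiment design, universal inputs, prior knowledge, symmetric systems, lower bounds.

\section{Introduction}

Whether a linear system can be identified or stabilized from a measured trajectory depends on the input that produced it \citep{vw20}. An input that is fixed before the experiment has to succeed for every system that we consider possible and for every initial state. Physical insight often narrows down the possible systems. For example, the coupling in an undirected network is symmetric, a passive system does not generate energy, and the placement of the actuators is usually known. This raises the following question: By how much can such knowledge shorten an experiment?

For controllable systems with $n$ states and $m$ inputs, the fundamental lemma of \citet{willems05} guarantees identification from any input that is persistently exciting of order $n+1$. Such an input has at least $nm+n+m$ samples. \citet{sh25a} proved the converse of this lemma, so no shorter input works for all controllable systems. An online design, which reacts to the measured states, needs only $n+m$ samples \citep{vw21,gramlich23}. With many actuators, the offline length is therefore quadratic in the size of the system, while the online length is linear.

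\citet{sh25b} defined \emph{universal inputs} relative to an arbitrary set of prior knowledge. They treated controllability and stabilizability, and left other prior knowledge for future work. In \citep[Thms.~7 and 11]{sh26}, the same authors showed that persistency of excitation remains necessary for open sets of controllable single-input systems. It also remains necessary if $A$ lies in an open set and only a norm bound on $B$ is known. That work further gives a weaker sufficient condition, to be checked for each admissible system, and examples of shorter universal inputs. In related directions, \citet{yu21} lowered the order of excitation using a bound on the degree of the minimal polynomial of $A$, and \citet{peregudin26} found the shortest inputs for robust stabilization of all controllable systems from the zero state. To our knowledge, the minimum length has not been determined for multi-input systems under symmetry or a norm bound combined with knowledge of the actuators.

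In this work, we find this length for all $m\leq n$. We assume that $B$ has full column rank and is either known or confined to an open set with bounded condition number. The answer, Theorem~\ref{th:main}, is governed by the number $n-m$ of unactuated state directions. If this number is bounded, the offline length becomes linear in $n$. This is so even for the set of all symmetric matrices, which is unbounded and has dimension $n(n+1)/2$. For this set, the answer also depends on the parity of $n-m$. For known $B$, we extend the symmetric case to stabilization. Finally, for $m=n$, we show that the length is quadratic again if symmetry is replaced by nonnegativity, or if the bound on the condition number is dropped.

\section{Preliminaries}

\subsection{Notation and basic terminology}

We write $[i,j]$ for the set of integers from $i$ to $j$, $\|\cdot\|$ for the spectral norm, and $\mathbb{S}$ for the set of real symmetric $n\times n$ matrices. The condition number of a matrix with full column rank is the ratio of its largest and smallest singular values. A property is \emph{generic} if it holds outside the zero set of a nonzero polynomial.

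Let $\cP_k$ be the space of real polynomials of degree at most $k$, and let $\cP_k^m$ be the space of row vectors with $m$ entries in $\cP_k$. For $r(z)=\sum_{j=0}^k r_jz^j\in\cP_k^m$ and a signal $v$ with values in $\R^m$, we set
\[
(r(\sigma)v)(t)=\sum_{j=0}^k r_jv(t+j)\qquad\text{and}\qquad r(\infty)=r_k .
\]
Scalar polynomials in the shift $\sigma$ act on signals in the same way.

We study systems
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^m,
\end{equation}
with $1\leq m\leq n$. The columns of $B$ are $b_1,\dots,b_m$, and $\cR(A,B)$ is the smallest $A$-invariant subspace containing them. The controllable and the stabilizable pairs $(A,B)$ form the sets $\Sc$ and $\Ss$.

\subsection{Data informativity and universal inputs}

An experiment of length $T$ yields data $\cD$ consisting of $u(0),\dots,u(T-1)$ and $x(0),\dots,x(T)$. We put
\[
X_-=\begin{bmatrix}x(0)&\cdots&x(T-1)\end{bmatrix},\qquad U_-=\begin{bmatrix}u(0)&\cdots&u(T-1)\end{bmatrix}.
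\]
Let $\Sigma_\cD$ be the set of pairs for which the data satisfy \eqref{eq:sys}. The prior knowledge is a set $\Spk$ of pairs that contains the true system. The following notions are taken from \citet{sh25b}.

\begin{definition}
The data $\cD$ are \emph{$\Spk$-informative for identification} if $\Sigma_\cD\cap\Spk$ has exactly one element. They are \emph{$\Spk$-informative for stabilization} if one gain $K$ makes $A+BK$ Schur for every pair in $\Sigma_\cD\cap\Spk$. An input is \emph{$\Spk$-universal} for one of these tasks if it yields data that are $\Spk$-informative for that task, for every system in $\Spk$ and every $x(0)\in\R^n$.
\end{definition}

We denote the least lengths of such inputs by $\Tid(\Spk)$ and $\Tst(\Spk)$. In this notation, \citet[Thm.~7]{sh25b} gives $\Tid(\Sc)=nm+n+m$.

\subsection{Problem statement}

Suppose that $A\in\cA$ and $B\in\cB$ for given sets $\cA$ and $\cB$. For the state matrix, we consider two cases:
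\begin{enumerate}[label=(A\arabic*)]
\item Every $A\in\cA$ satisfies $\|A\|\leq a$ for a fixed $a>0$. Moreover, $\cA$ contains every symmetric matrix with spectrum in some nonempty open interval $\Lambda$.
\item $\cA=\mathbb{S}$. In this case, we set $\Lambda=\R$.
\end{enumerate}
Case (A1) covers the ball $\|A\|\leq a$. For $a=1$, this ball expresses passivity of the unforced system with respect to the energy $\|x\|^2$. The symmetric Schur matrices also satisfy (A1). For the input matrix, we consider two cases as well:
\begin{enumerate}[label=(B\arabic*),start=0]
\item $\cB$ consists of one matrix of rank $m$. In this case, we set $\delta=0$.
\item $\cB$ is a nonempty open set of matrices of rank $m$ on which the condition number is bounded. In this case, we set $\delta=1$.
\end{enumerate}
In both cases, $\chi$ denotes an upper bound for the condition number on $\cB$.

\begin{problem}\label{prob}
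Determine (i) $\Tid((\cA\times\cB)\cap\Sc)$ in all four cases; (ii) $\Tst((\cA\times\cB)\cap\Ss)$ under (A2) and (B0).
\end{problem}

To express the solution, we define
\[
h=n-m,\qquad L=h+1+\delta .
\]
We speak of the \emph{odd case} if (A2) holds and $L$ is odd, and we set
\begin{equation}\label{eq:Tstar}
T_*=\begin{cases} n+mL+m-1&\text{in the odd case},\\ n+mL&\text{otherwise}.\end{cases}
\end{equation}

\section{Universal Experiment Design for Identification}\label{sec:id}

This section solves Problem~\ref{prob}(i). Throughout, $\Spk=(\cA\times\cB)\cap\Sc$. We begin by linking informativity to linear dependencies in the data. We call $(\xi,\eta)\in\R^n\times\R^m$ a \emph{relation} of $\cD$ if
\[
\xi^\top X_-+\eta^\top U_-=0,\qquad\text{and $\eta=0$ in case $\delta=0$}.
\]
The first lemma adapts the argument of \citet[Thm.~3]{sh25b} to our sets, which need not be open.

\begin{lemma}\label{lem:inf}
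Let $\cD$ be generated by $(A,B)\in\Spk$.
\begin{enumerate}[label=(\alph*)]
\item If $\cD$ has no nonzero relation, then it is $\Spk$-informative for identification.
\item If $A$ is symmetric with spectrum in $\Lambda$ and $\cD$ has a relation with $\xi\neq0$, then $\cD$ is not $\Spk$-informative for identification.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $(A',B')\in\Sigma_\cD\cap\Spk$, then each row of $[A'-A\ \ B'-B]$ is a relation, and hence zero.

(b) The pair $(A+\varepsilon\xi\xi^\top,B+\varepsilon\xi\eta^\top)$ belongs to $\Sigma_\cD$. For small $\varepsilon\neq0$, it is controllable, lies in $\cA\times\cB$, and differs from $(A,B)$.
\end{proof}

A relation says that a scalar output vanishes during the experiment. The next lemma recalls the standard polynomial description of this situation.

\begin{lemma}\label{lem:io}
Consider any system \eqref{eq:sys} with output $y=\xi^\top x+\eta^\top u$, and let $G(z)=\eta^\top+\xi^\top(zI-A)^{-1}B$. Let $d$ be the monic polynomial of least degree $\ell$ with $\xi^\top d(A)=0$. Then $R=dG$ belongs to $\cP_\ell^m$, it has degree less than $\ell$ if $\eta=0$, and
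\begin{equation}\label{eq:io}
d(\sigma)y=R(\sigma)u .
\end{equation}
Moreover, if $T\geq\ell$ and $R(\sigma)u$ vanishes on $[0,T-1-\ell]$, then $y$ vanishes on $[0,T-1]$ for some $x(0)$.
\end{lemma}
\begin{proof}
We have $R(z)=d(z)\eta^\top+\xi^\top(d(z)I-d(A))(zI-A)^{-1}B$, which is a polynomial with the stated degree. Equation \eqref{eq:io} follows by combining the identities
\[
y(t+k)=\xi^\top A^kx(t)+\sum_{j=0}^{k-1}\xi^\top A^{k-1-j}Bu(t+j)+\eta^\top u(t+k)
\]
with the coefficients of $d$. The rows $\xi^\top A^k$, $k\in[0,\ell-1]$, are linearly independent. Hence, some $x(0)$ makes $y$ vanish on $[0,\ell-1]$, and \eqref{eq:io} extends this to $[0,T-1]$.
\end{proof}

\subsection{Construction of universal inputs}

We excite each channel with its own set of exponentials. Signals of this kind are common in frequency-domain identification \citep{pintelon12}, and excitation by autonomously generated signals was studied by \citet{padoan16} and \citet{markovsky23}. Our aim is to place the exponents so that one choice serves the whole set $\cA\times\cB$.

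Let $s=L$ under (A1), and $s=\lceil L/2\rceil$ under (A2). Choose distinct nonzero real numbers $\theta_{ij}$, for $i\in[1,m]$ and $j\in[1,s]$, with
\begin{equation}\label{eq:theta}
|\theta_{ij}|<\frac{1}{s(1+\chi)} .
\end{equation}
With $\omega_{ij}=\arccos\theta_{ij}$, define the $i$th channel by
\begin{equation}\label{eq:input}
u_i(t)=\begin{cases}\sum_{j=1}^s(a/\theta_{ij})^t&\text{under (A1)},\\[3pt] \sum_{j=1}^s2\cos(\omega_{ij}t)&\text{under (A2)}.\end{cases}
\end{equation}
In the odd case, we replace the last term of $u_m$ by the constant $1$. This modification is understood whenever we refer to \eqref{eq:input}.

In all cases, $u_i(t)=\sum_{\zeta\in Z_i}\zeta^t$ for pairwise disjoint sets $Z_i\subset\C$. Put $p_i(z)=\prod_{\zeta\in Z_i}(z-\zeta)$. Let $m'=m-1$ in the odd case, and $m'=m$ otherwise. Then
\begin{equation}\label{eq:count}
n+\sum_{i=1}^m|Z_i|=T_*,\qquad |Z_i|=n-m'+1+\delta\quad\text{for } i\in[1,m'],
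\end{equation}
and $|Z_m|=L$. The following lemma explains the choice \eqref{eq:theta}.

\begin{lemma}\label{lem:rank}
Let $(A,B)\in\cA\times\cB$. The matrices $p_i(A)$, $i\in[1,m']$, are invertible, and the vectors $\tilde b_i=p_i(A)^{-1}b_i$, $i\in[1,m']$, are linearly independent.
\end{lemma}
\begin{proof}
Under (A1), put $F=A/a$ and $C=I$. Under (A2), put $F=2A(I+A^2)^{-1}$ and $C=(I+A^2)^s$. In both cases, $\|F\|\leq1$ and $C$ is invertible. For $i\in[1,m']$, we have
\[
p_i(A)=c_i\,C\prod_{j=1}^s(I-\theta_{ij}F)
\]
with a nonzero scalar $c_i$, so $p_i(A)$ is invertible. It suffices to show that the matrix $\hat B$ with columns $\prod_j(I-\theta_{ij}F)^{-1}b_i$, $i\in[1,m]$, has rank $m$.

Let $\Theta_j=\operatorname{diag}(\theta_{1j},\dots,\theta_{mj})$ and $\theta=\max_{i,j}|\theta_{ij}|$. The linear map $\mathcal{L}_j(M)=FM\Theta_j$ on $\R^{n\times m}$ has norm at most $\theta$, and
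\[
\hat B=(\mathrm{id}-\mathcal{L}_1)^{-1}\cdots(\mathrm{id}-\mathcal{L}_s)^{-1}B .
\]
Expanding each inverse in its Neumann series and using \eqref{eq:theta}, we obtain
\[
\|\hat B-B\|\leq\big((1-\theta)^{-s}-1\big)\|B\|\leq\frac{s\theta}{1-s\theta}\|B\|<\frac{\|B\|}{\chi}.
\]
The right-hand side is at most the smallest singular value of $B$. Thus, $\rank\hat B=m$.
\end{proof}

We now show that the input \eqref{eq:input} explores every direction that the state can reach. Controllability is not needed for this.

\begin{proposition}\label{prop:upper}
Apply the input \eqref{eq:input} of length $T_*$ to $(A,B)\in\cA\times\cB$, from any initial state. Then every relation of the data satisfies $\eta=0$ and $\xi\perp\cR(A,[B\ \ x(0)])$.
\end{proposition}
\begin{proof}
Let $(\xi,\eta)$ be a relation, and use the notation of Lemma~\ref{lem:io}. Continue the input by \eqref{eq:input} for all $t\geq0$. By \eqref{eq:io}, the signal $y$ is annihilated by the monic polynomial $dp_1\cdots p_m$, whose degree is at most $T_*$. Since $y$ vanishes on $[0,T_*-1]$, it vanishes identically. Denote the entries of $R$ and $G$ by $R_i$ and $G_i$. Then \eqref{eq:io} gives $\sum_i\sum_{\zeta\in Z_i}R_i(\zeta)\zeta^t=0$ for all $t\geq 0$, and hence
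\begin{equation}\label{eq:zeros}
R_i(\zeta)=0\qquad\text{for all } i\in[1,m] \text{ and } \zeta\in Z_i .
\end{equation}

Let $i\in[1,m']$. By Lemma~\ref{lem:rank}, no $\zeta\in Z_i$ is an eigenvalue of $A$. Thus, \eqref{eq:zeros} reads $\xi^\top(A-\zeta I)^{-1}b_i=\eta_i$. For $0\leq j<|Z_i|$, the partial fraction expansion of $z^j/p_i(z)$ now yields
\[
\xi^\top A^j\tilde b_i=\sum_{\zeta\in Z_i}\frac{\zeta^j}{p_i'(\zeta)}\,\xi^\top(A-\zeta I)^{-1}b_i=\eta_i\sum_{\zeta\in Z_i}\frac{\zeta^j}{p_i'(\zeta)} .
\]
The last sum is zero for $j\leq|Z_i|-2$, and $\eta_i=0$ if $\delta=0$. By \eqref{eq:count}, the matrix $\tilde B=[\tilde b_1\ \cdots\ \tilde b_{m'}]$ therefore satisfies
\[
\xi^\top A^j\tilde B=0\qquad\text{for all } j\in[0,n-m'] .
\]
The subspaces $\im[\tilde B\ \cdots\ A^j\tilde B]$ start at dimension $m'$ by Lemma~\ref{lem:rank}, and grow strictly until they equal $\cR(A,\tilde B)$. Hence, $\xi\perp\cR(A,\tilde B)$. This invariant subspace contains $b_i=p_i(A)\tilde b_i$, so $G_i$ is the constant $\eta_i$. As $G_i$ vanishes on $Z_i$, we conclude that $G_i=0$ for all $i\in[1,m']$.

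In the odd case, the last channel remains. All rows $\xi^\top A^j$ annihilate the independent vectors $b_1,\dots,b_{m-1}$, so $\ell\leq h+1$. Therefore, $\deg R_m\leq\ell-1+\delta\leq L-1$. By \eqref{eq:zeros}, $R_m$ has $L$ roots, and thus $G_m=0$ as well.

We have shown that $G=0$, that is, $\eta=0$ and $\xi\perp\cR(A,B)$. It follows that $\xi^\top A^tx(0)=y(t)=0$ for all $t\geq0$.
\end{proof}

\subsection{Lower bounds}

Next, we show that every input of length less than $T_*$ fails. As in \citet{sh25a} and \citet{peregudin26}, we turn a polynomial that annihilates the input into a system with rank-deficient data. Those constructions choose $B$ freely. Here, $B$ is prescribed and the eigenvectors of $A$ must be orthogonal.

For a signal $v:[0,N-1]\to\R^m$ and $k\in[0,N]$, define
\[
H_k^v:\cP_k^m\to\R^{N-k},\qquad r\mapsto\big((r(\sigma)v)(t)\big)_{t=0}^{N-k-1},\qquad \cN_k(v)=\ker H_k^v .
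\]
Thus, $\cN_k(v)$ is the left kernel of the Hankel matrix of $v$ of depth $k+1$. The structure of such kernels is classical \citep{heinig92}. We prove the three facts that we need.

\begin{lemma}\label{lem:hankel}
The following statements hold, with $k\geq1$ in (a) and (b).
\begin{enumerate}[label=(\alph*)]
\item For each $\zeta\in\C\cup\{\infty\}$, the elements of the complex span of $\cN_k(v)$ that vanish at $\zeta$ form a space of dimension at most $\dim\cN_{k-1}(v)+1$.
\item Suppose that $H_{k-1}^v$ is injective but not surjective, and that $\dim\cN_k(v)\geq2$. Then some $r\in\cN_k(v)$ has no zero in $\R\cup\{\infty\}$.
\item Let $\im H_k^v$ have codimension $c$, and let $j\in[0,N-k]$. For a monic polynomial $p$ of degree $j$ with generic real roots, $\im H_k^{p(\sigma)v}$ has codimension $\max\{c-j,0\}$ in $\R^{N-k-j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We call $(1,\zeta,\zeta^2,\dots)$, truncated to the appropriate length, the exponential of $\zeta$. A proper subspace contains only finitely many exponentials.

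(a) If $r=(z-\zeta)\bar r$ lies in the complex span of $\cN_k(v)$, then $H_{k-1}^v\bar r$ is a multiple of the exponential of $\zeta$. If $r$ lies in this span and $r(\infty)=0$, then $H_{k-1}^vr$ is a multiple of the last unit vector. In both cases, the space in question embeds in the preimage of a line under $H_{k-1}^v$.

(b) Suppose that a nonzero element of $\cN_k(v)$ vanishes at $\zeta\in\R$. By injectivity and the proof of (a), $\im H_{k-1}^v$ contains the exponential of $\zeta$. This happens for only finitely many $\zeta$. By (a), the elements with a zero in $\R\cup\{\infty\}$ thus lie on finitely many lines, which cannot cover $\cN_k(v)$.

(c) We have $H_k^{p(\sigma)v}=p(\sigma)H_k^v$. If $p$ has distinct roots, then $p(\sigma):\R^{N-k}\to\R^{N-k-j}$ is surjective, and its kernel is spanned by the exponentials of these roots. Starting from $\im H_k^v$, we can choose the roots one at a time so that each exponential enlarges the span, until the span is $\R^{N-k}$. This attains the stated codimension, which is the smallest possible one. Maximal rank is a generic property.
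\end{proof}

Fix $B\in\cB$. An orthogonal change of the state coordinates preserves symmetry and spectra. Together with an invertible change of the input coordinates, it lets us assume that
\[
B=\begin{bmatrix}I_m\\0\end{bmatrix}
\]
for the rest of this subsection. Given an input $u$ of length $T\geq n$, we form the maps $H_k$ from its first $N=T-1+\delta$ samples.

The next lemma is the main step. It realizes an annihilator using $q$ eigenvalues of $A$. The remaining eigenvalues enter the output with a small weight, so that each of them removes one equation.

\begin{lemma}\label{lem:real}
Let $q\in\{h+1,h+2\}$ with $q\leq n$, and put $k=q-1+\delta$. Let $p$ be a monic polynomial with distinct roots, all in $\Lambda$, and write $H=H_k^{p(\sigma)u}$. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item either $p=1$, or $\deg p=n-q$ and $H$ is surjective;
\item $\ker H$ contains a nonzero element $\bar r$;
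\item if $q=h+2$, then $\Lambda=\R$, $k$ is odd, and $\bar r$ has no zero in $\R\cup\{\infty\}$.
\end{enumerate}
Then there exist a symmetric $A$ with spectrum in $\Lambda$ and an initial state such that $(A,B)$ is controllable and the data have a relation with $\xi\neq0$.
\end{lemma}
\begin{proof}
\emph{Step 1: eigenvalues.} Let $J=\varnothing$ if $p=1$, and $J=[q+1,n]$ otherwise. Choose distinct $\lambda_1,\dots,\lambda_n\in\Lambda$ such that $p=\prod_{j\in J}(z-\lambda_j)$ and $\bar r(\lambda_j)\neq0$ for $j\leq q$.

If $q=h+2$, we also require that $z\mapsto\bar r(\lambda_{q-1})\bar r(z)^\top$ changes sign at $\lambda_q$. This can be arranged as follows. If $\zeta$ is $\infty$ or a root of $p$, then $\bar r(z)\bar r(\zeta)^\top$ is a nonzero polynomial, because $\bar r(\zeta)\neq0$. Pick $\lambda_{q-1}$ outside the roots of these polynomials and of $p$. Then $\bar r(\lambda_{q-1})\bar r(z)^\top$ has odd degree $k$, so it changes sign at some real $\lambda_q$. It is nonzero at $\lambda_{q-1}$ and at the roots of $p$, so $\lambda_q$ differs from these points.

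\emph{Step 2: parameters.} The one or two vectors $\bar r(\lambda_j)^\top$, $j\in[h+1,q]$, are nonzero and mutually orthogonal. Complete them to a basis of $\R^m$ by fixed vectors $w_{q+1},\dots,w_n$. Choose $g_1,\dots,g_c\in\cP_k^m$ such that $Hg_1,\dots,Hg_c$ is a basis of $\im H$, and put
\[
r=\bar r+\sum_{i=1}^c\alpha_ig_i,\qquad w_j=r(\lambda_j)^\top\quad\text{for } j\in[1,q].
\]
We let $\alpha$ vary in a closed cube centered at $0$. If $q=h+2$, we also let $\lambda_q$ vary in a closed interval around its initial value. Choose first this interval and then the cube so small that the following holds on the resulting box of parameters. The $\lambda_j$ are distinct, the $w_j$ are nonzero, and $w_{h+1},\dots,w_n$ is a basis of $\R^m$. Moreover, if $q=h+2$, then $w_{q-1}^\top w_q$ is positive on one and negative on the other of the two faces where $\lambda_q$ is extreme.

\emph{Step 3: eigenvectors.} We lift the $w_j$ to orthogonal vectors by a standard dilation. Let $W=[w_1\ \cdots\ w_h]$. For small $\varepsilon>0$, define
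\[
S=(\varepsilon^{-2}I_h-W^\top W)^{1/2},\qquad
\begin{bmatrix}\phi_1&\cdots&\phi_h\end{bmatrix}=\begin{bmatrix}W\\S\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}I_m\\-S^{-1}W^\top\end{bmatrix},
\]
where $\Gamma=I_m$ if $h=0$. The vectors $\phi_1,\dots,\phi_h$ are mutually orthogonal, and $\im\Gamma$ is their orthogonal complement. Let $\phi_{h+1},\dots,\phi_n$ result from applying the Gram--Schmidt process, without normalization, to $\Gamma w_{h+1},\dots,\Gamma w_n$.

Define the symmetric matrix $A$ by $A\phi_j=\lambda_j\phi_j$ for $j\in[1,n]$. We have $B^\top\phi_j=w_j\neq0$ for $j\leq h+1$. Since $B^\top\Gamma=I$, we also have $B^\top\phi_j\neq0$ for the remaining $j$. As the eigenvalues are distinct, the Hautus test shows that $(A,B)$ is controllable. If $q=h+2$, then $B^\top\phi_q=w_q$ holds provided that
\begin{equation}\label{eq:orth}
w_{q-1}^\top\Gamma^\top\Gamma w_q=0 .
\end{equation}

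\emph{Step 4: output.} Let $d_0=\prod_{j=1}^q(z-\lambda_j)$. Let $\eta^\top$ be the coefficient of $z^q$ in $r$, which is zero if $\delta=0$, and put
\[
\xi=\sum_{j=1}^q\frac{\phi_j}{d_0'(\lambda_j)}+\varepsilon\sum_{j\in J}\phi_j\neq0 .
\]
The polynomial $d$ of Lemma~\ref{lem:io} is then $d_0p$. Assume \eqref{eq:orth} if $q=h+2$. The partial fraction expansion of $r/d_0$ gives
\[
R=pr+\varepsilon f,\qquad\text{where}\quad f(z)=\sum_{j\in J}\frac{d_0(z)p(z)}{z-\lambda_j}\,\phi_j^\top B .
\]
By Lemma~\ref{lem:io}, it remains to make $R(\sigma)u$ vanish on $[0,T-1-q-|J|]$. Since $N-k=T-q$, the signal $(pr)(\sigma)u$ on this interval is $Hr=\sum_i\alpha_iHg_i$. By (i), either $f=0$ or $H$ is surjective. On the same interval, we can therefore write $f(\sigma)u=\sum_i\beta_iHg_i$. The required equations are
\begin{equation}\label{eq:fixed}
\alpha_i+\varepsilon\beta_i=0,\qquad i\in[1,c].
\end{equation}

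\emph{Step 5: solving the equations.} For fixed small $\varepsilon$, the $\beta_i$ and the left-hand side of \eqref{eq:orth} are defined and continuous on the whole box. As $\varepsilon\to0$, we have $\Gamma^\top\Gamma\to I$ uniformly on the box. Hence, the vectors $\phi_j$ with $j>h$, and with them the $\beta_i$, are bounded uniformly in $\varepsilon$. For small $\varepsilon$, the function $\alpha_i+\varepsilon\beta_i$ thus has opposite signs on the two faces where $\alpha_i$ is extreme. If $q=h+2$, the left-hand side of \eqref{eq:orth} has opposite signs on the two faces where $\lambda_q$ is extreme.

The Poincar\'e--Miranda theorem \citep{kulpa97} states that a continuous map from a box in $\R^e$ to $\R^e$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces where the $i$th coordinate is extreme. It provides parameters that satisfy \eqref{eq:fixed} and, if $q=h+2$, also \eqref{eq:orth}.
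\end{proof}

A dimension count now shows that Lemma~\ref{lem:real} applies to every short input.

\begin{proposition}\label{prop:lower}
Let $B\in\cB$, and let $u$ be any input of length $T<T_*$. Then there exist a symmetric $A$ with spectrum in $\Lambda$ and an initial state such that $(A,B)$ is controllable and the data have a relation with $\xi\neq0$.
\end{proposition}
\begin{proof}
Relations persist when the data are truncated. By appending samples, we may thus assume that $T=T_*-1$.

First, suppose that $T_*=n+mL$. This includes the odd case with $m=1$. Take $q=h+1$, so that $k=L-1$ and $\dim\cP_k^m=mL$. If $\cN_k(u)\neq\{0\}$, apply Lemma~\ref{lem:real} with $p=1$. Otherwise, $\im H_k^u$ has codimension $T-q-mL=n-q-1$. By Lemma~\ref{lem:hankel}(c), there is a monic $p$ of degree $n-q$, with distinct roots in $\Lambda$, for which $H_k^{p(\sigma)u}$ is surjective. The target space of this map has dimension $T-n=mL-1$, so its kernel is nonzero. Again, Lemma~\ref{lem:real} applies.

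Now, consider the odd case with $m\geq2$, where $T=n+m(L+1)-2$. If $\cN_{L-1}(u)\neq\{0\}$, apply Lemma~\ref{lem:real} with $q=h+1$ and $p=1$. Assume therefore that $H_{L-1}^u$ is injective. Take $q=h+2$, so that $k=L$ is odd. The codimension of $\im H_{L-1}^u$ is
\[
T-q+1-mL=(n-q)+(m-1)>0 .
\]
If $\dim\cN_L(u)\geq2$, put $p=1$. Otherwise, $\im H_L^u$ has codimension at most $T-q-m(L+1)+1=n-q-1$, and we take a monic $p$ of degree $n-q$ with generic real roots. By Lemma~\ref{lem:hankel}(c), $H_L^{p(\sigma)u}$ is then surjective, so its kernel has dimension $m(L+1)-(T-n)=2$. By the same statement, $\im H_{L-1}^{p(\sigma)u}$ has codimension $m-1$, and hence dimension $(T-n+1)-(m-1)=mL$.

For either choice of $p$, the map $H_{L-1}^{p(\sigma)u}$ is injective but not surjective, and $\dim\cN_L(p(\sigma)u)\geq2$. Lemma~\ref{lem:hankel}(b) supplies an element $\bar r$ with no zero in $\R\cup\{\infty\}$, and Lemma~\ref{lem:real} completes the proof.
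\end{proof}

\subsection{The shortest experiment}

Propositions~\ref{prop:upper} and~\ref{prop:lower} combine into our main result.

\begin{theorem}\label{th:main}
Let $1\leq m\leq n$. Suppose that $\cA$ satisfies (A1) or (A2), and that $\cB$ satisfies (B0) or (B1). Then
\[
\Tid\big((\cA\times\cB)\cap\Sc\big)=T_*,
\]
with $T_*$ as in \eqref{eq:Tstar}. The input \eqref{eq:input} attains this length.
\end{theorem}
\begin{proof}
For a controllable system, Proposition~\ref{prop:upper} shows that the data produced by \eqref{eq:input} have no nonzero relation. This input is thus universal by Lemma~\ref{lem:inf}(a). By Proposition~\ref{prop:lower} and Lemma~\ref{lem:inf}(b), no shorter input is universal.
\end{proof}

Under (B1), the saving over persistency of excitation is $(m-1)^2$ samples in the odd case and $m(m-1)$ samples otherwise. The value of $\chi$ affects the choice of the input, but not its length. The saving is most visible for fully actuated systems.

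\begin{corollary}\label{cor:full}
Let $m=n$, and let $B=I$ be known. The shortest universal input for identification has length $2n$ if the prior knowledge is $\|A\|\leq a$, and length $3n-1$ if it is $A=A^\top$. In the latter case, an optimal input is
\[
u(t)=\begin{bmatrix}2\cos(\omega_1t)&\cdots&2\cos(\omega_{n-1}t)&1\end{bmatrix}^\top,
\]
with any distinct frequencies $\omega_i\in(\pi/3,2\pi/3)\setminus\{\pi/2\}$.
\end{corollary}

\section{Universal Experiment Design for Stabilization}\label{sec:stab}

We now address Problem~\ref{prob}(ii). Stabilization asks less of the data than identification, but the class of stabilizable systems is larger. For symmetric systems with a known input matrix, neither difference changes the minimum length.

\begin{theorem}\label{th:stab}
Suppose that (A2) and (B0) hold, so that $L=n-m+1$. Then
\[
\Tst\big((\cA\times\cB)\cap\Ss\big)=\Tst\big((\cA\times\cB)\cap\Sc\big)=T_* ,
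\]
and the input \eqref{eq:input} attains this length.
\end{theorem}
\begin{proof}
Since $\Sc\subseteq\Ss$, it suffices to prove the upper bound for the first set and the lower bound for the second.

For the upper bound, we use the invariant subspace argument of \citet{gramlich23}. Apply \eqref{eq:input} of length $T_*$ to a stabilizable pair $(A,B)$ with $A\in\mathbb{S}$, and choose $K$ such that $A+BK$ is Schur. By Proposition~\ref{prop:upper}, $\im X_-$ contains $\mathcal{V}=\cR(A,B)$. Let $(A',B)\in\Sigma_\cD$ be stabilizable. Then $A'$ agrees with $A$ on $\mathcal{V}$. Hence, $A'+BK$ leaves $\mathcal{V}$ invariant and agrees there with $A+BK$. On $\R^n/\mathcal{V}$, it induces the same map as $A'$, and this map is Schur because $(A',B)$ is stabilizable. Therefore, $A'+BK$ is Schur.

For the lower bound, take an input of length less than $T_*$, and let $A$, $\xi$, and $\cD$ be given by Proposition~\ref{prop:lower}. Since $\delta=0$, we have $(A+\gamma\xi\xi^\top,B)\in\Sigma_\cD$ for all $\gamma\in\R$. A maximal minor of its controllability matrix is a polynomial in $\gamma$ that is nonzero at $0$. Thus, this pair is controllable for all but finitely many $\gamma$. For any fixed $K$, the trace of $A+\gamma\xi\xi^\top+BK$ tends to infinity with $\gamma$. Hence, no gain stabilizes all these systems.
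\end{proof}

\section{Experiment Design Using Other Prior Knowledge}\label{sec:other}

One may ask whether the linear lengths in Corollary~\ref{cor:full} are due to full actuation alone. In this section, we show that they are not. Let $m=n$, and consider
\begin{align*}
\Sigma_{\mathrm{pos}}&=\{(A,I)\mid A\text{ has nonnegative entries}\},\\
\Sigma_{\mathrm{inv}}&=\{(A,B)\mid A\in\mathbb{S},\ \|A\|<1,\ \det B\neq0\}.
\end{align*}
The first set replaces symmetry by nonnegativity. The second keeps both symmetry and a norm bound, but has no bound on the condition number of $B$. As before, the initial state ranges over $\R^n$.

\begin{theorem}\label{th:quad}
Let $m=n\geq2$, and let $\Spk$ be $\Sigma_{\mathrm{pos}}$ or $\Sigma_{\mathrm{inv}}$. Then
\[
\left\lfloor (n+1)^2/4\right\rfloor\leq\Tid(\Spk)\leq n^2+2n .
\]
\end{theorem}
\begin{proof}
The upper bound holds because $\Spk\subseteq\Sc$. For the lower bound, let $u$ be a universal input of length $T$. Consider a system in $\Spk$, with $A$ entrywise positive in the case of $\Sigma_{\mathrm{pos}}$. Its data must satisfy $\rank X_-=n$. Indeed, if $\xi^\top X_-=0$ with $\xi\neq0$, then $A+\varepsilon\xi\xi^\top$ gives a second admissible system for small $\varepsilon>0$. In particular, $T\geq n$.

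Let $\mathbf{1}\in\R^n$ be the vector of ones, and let the rows of $P\in\R^{(n-1)\times n}$ be an orthonormal basis of $\mathbf{1}^\perp$. Let $v=Pu$, restricted to $[0,T-2]$, and write $\cN_k=\cN_k(v)$. We regard $r\in\cN_k$ as the linear map $w\mapsto rw$ from $\R^{n-1}$ to $\cP_k$.

We first claim that no $r\in\cN_k$ is surjective, for any $k\in[0,n-2]$. Otherwise, its coefficients $r_0,\dots,r_k$ are linearly independent, and we construct a system as follows.
\begin{itemize}
\item For $\Sigma_{\mathrm{pos}}$, choose a square matrix $F$ with $r_0F=0$ and $r_jF=r_{j-1}$ for $j\in[1,k]$. Put $A=P^\top FP+\gamma\mathbf{1}\mathbf{1}^\top$, with $\gamma$ so large that $A$ is entrywise positive, and $\xi^\top=r_kP$. Since $PA=FP$, the polynomials of Lemma~\ref{lem:io} with $\eta=0$ are $d=z^{k+1}$ and $R=rP$.
\item For $\Sigma_{\mathrm{inv}}$, let $A$ be diagonal with distinct entries $\lambda_j\in(-1,1)$, and let $d=\prod_{j=1}^{k+1}(z-\lambda_j)$. The rows $r(\lambda_j)P/d'(\lambda_j)$, $j\in[1,k+1]$, are independent. Take them as the first rows of an invertible $B$, and let $\xi$ be the sum of the first $k+1$ unit vectors. With $\eta=0$, we again obtain $R=rP$.
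\end{itemize}
In both cases, Lemma~\ref{lem:io} gives an initial state with $\xi^\top X_-=0$. This contradiction proves the claim. In particular, $\cN_0=\{0\}$.

Next, we show that
\begin{equation}\label{eq:incr}
\dim\cN_j-\dim\cN_{j-1}\leq2j\qquad\text{for } 1\leq j\leq(n-1)/2 .
\end{equation}
Suppose that this fails for some $j$, and put $k=2j-1$. Choose $r\in\cN_k$ of maximal rank. By the claim, $\ker r$ has codimension at most $2j-1$. Following the classical argument of \citet{flanders62}, we observe that every $g\in\cN_k$ maps $\ker r$ into $\im r$. Otherwise, $r+\varepsilon g$ would have larger rank for small $\varepsilon\neq0$.

Let $\mathcal{J}\subseteq\cP_j$ be the span of all $gw$ with $g\in\cN_j$ and $w\in\ker r$. Since $\cP_{j-1}\cN_j\subseteq\cN_k$, we have $\cP_{j-1}\mathcal{J}\subseteq\im r$. By Lemma~\ref{lem:hankel}(a), the values of the elements of $\cN_j$ at any point of $\C\cup\{\infty\}$ span a space of dimension at least $2j$. They cannot all annihilate $\ker r$. Hence, $\mathcal{J}$ has no common zero in $\C\cup\{\infty\}$, and so it contains coprime polynomials $f_1$ and $f_2$ with $\deg f_1=j$. The sum $\cP_{j-1}f_1+\cP_{j-1}f_2$ is then direct, and therefore equals $\cP_{2j-1}$. Thus, $r$ is surjective, which contradicts the claim and proves \eqref{eq:incr}.

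Finally, take $j=\lfloor(n-1)/2\rfloor$. Summing \eqref{eq:incr} gives $\dim\cN_j\leq j(j+1)$. On the other hand, $\cN_j$ is defined by $T-1-j$ equations in $(n-1)(j+1)$ unknowns, so $\dim\cN_j\geq n(j+1)-T$. Hence, $T\geq(j+1)(n-j)=\lfloor(n+1)^2/4\rfloor$.
\end{proof}

\section{Conclusions and Discussion}

In Section~\ref{sec:id}, we found the shortest universal experiment for identifying controllable systems whose state matrix is symmetric or norm-bounded. The input matrix was assumed to have full column rank, and to be known or to lie in an open set with bounded condition number. In Section~\ref{sec:stab}, the same length turned out to be optimal for stabilization when $A$ is symmetric and $B$ is known.

These results quantify both the benefit of such prior knowledge and its limits. For $m=n$ and an uncertain but well-conditioned input matrix, a fixed input of length $3n$ suffices. This should be compared with $n^2+2n$ samples for persistency of excitation and $2n$ samples for the online design of \citet{vw21}. Theorem~\ref{th:quad} shows that neither the assumption on $A$ nor the bound on the condition number can simply be dropped. On the other hand, $n+m(n-m+1)$ samples are necessary even if $B$ is known exactly and $A$ is known to be symmetric and Schur. With few actuators, this prior knowledge therefore saves only a small fraction of the experiment.

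Our analysis concerns noise-free data and gives no bound on the conditioning of the data matrices. The input \eqref{eq:input} grows exponentially under (A1). Under (A2), it is bounded, but its frequencies may be close together. The number of additional samples needed for a prescribed noise tolerance is a topic for further study, as is a description of all universal inputs for these sets of prior knowledge.

\end{document}
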